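# Combining smoothed maximum score estimators at a cusp of unknown order

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a binary choice model with bounded regressors, let the choice probability cross one half like a power of the index. The exponent $\alpha$ is unknown but common to both sides of the boundary and to all regressor values. The factors multiplying the power may differ between the sides and have one-sided expansions of order $\delta$. For a smooth, non-negative, compactly supported kernel we show that the bias of the smoothed maximum score estimator expands in integer powers of the bandwidth, whatever $\alpha$ is. A linear combination with fixed weights therefore removes it. For $\alpha>1/2$ the combination reaches rates that an individual estimator with a fixed kernel and a non-random bandwidth generically cannot. A data-driven version is minimax rate-optimal for every $\alpha>0$ when $\delta$ is known, and loses at most a factor $\log n$ when only an upper bound on $\delta$ is known.

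JEL codes C14, C25

Key words: combined estimator, binary choice, unknown smoothness, minimax rate

## 1 Introduction

Kotlyarova and Zinde-Walsh (2006) guard against unknown smoothness by combining kernel estimators over several bandwidths and kernels. They illustrate the method with the smoothed maximum score (SMS) estimator of Horowitz (1992). A linear combination of kernel density estimators is just a density estimator with another kernel. The SMS estimator is not linear in its kernel, so one may ask whether combining SMS *estimators* achieves anything that combining *kernels* does not.

We show that it does. Suppose that the choice probability crosses one half like $|z|^\alpha$ in the index $z$, with different coefficients on the two sides. The unknown $\alpha$ enters the bias of the score and the curvature of the criterion, and it cancels from the order of their ratio. Hence the leading bias of the estimator $b(h)$ is proportional to the bandwidth $h$, and $2b(h)-b(2h)$ removes it for all $\alpha$ at once. No bias has to be estimated. By contrast, a given kernel can remove this bias for all pairs of coefficients only at isolated values of $\alpha$.

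Under the assumptions of Section 2.1, an individual estimator with a fixed kernel and a non-random bandwidth generically cannot improve on the rate $n^{-1/(2\alpha+1)}$ of the unsmoothed estimator (Theorem 1). For suitable bandwidths the fixed-weight combination is asymptotically normal, and its standard errors do not involve $\alpha$ (Theorem 2). When the one-sided factors have expansions of order $\delta$, the minimax rate is

$$
n^{-(1+\delta)/(2\alpha+2\delta+1)}\ \ (\alpha>\tfrac12),\qquad (n\log n)^{-1/2}\ \ (\alpha=\tfrac12),\qquad n^{-1/(2\alpha+1)}\ \ (\alpha<\tfrac12).
$$

One combined estimator, which uses $\delta$ but not $\alpha$, attains all three (Theorems 3 and 4).

For $\alpha=1$ the estimator of Manski (1985) converges at rate $n^{-1/3}$ (Kim and Pollard, 1990). The improvements of Horowitz (1992, 1993), Blevins and Khan (2013) and Jun, Pinkse and Wan (2015) require smoothness across the boundary, and Pollard (1993) showed that smoothing can do harm without it. Liu, Liu, Sasaki and Wan (2026) obtain root-$n$ rates under further conditions that let a surrogate loss identify the parameter. Mukherjee, Banerjee and Ritov (2021) and Takatsu and Kuchibhotla (2025) work under margin conditions, and Arias-Castro, Qiao and Zheng (2021) adapt to an unknown exponent in mode estimation. Those results concern rates of the unsmoothed type. Kotlyarova, Schafgans and Zinde-Walsh (2016) estimate the order of the bias and then reduce the mean squared error by combining. Our gain is in the exponent of the rate, and the order of the bias is known in advance.

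Our weights are those of the generalized jackknife (Schucany and Sommers, 1977), which Blevins and Khan apply to smooth binary choice models. That maxima across scales lie on straight lines through a homogeneous singularity is known in wavelet analysis (Moreau et al., 1997). The threshold $\alpha=1/2$ is familiar from parametric cusp models (Ibragimov and Has'minskii, 1981).

## 2 Individual estimators

### 2.1 Notation and assumptions

We observe $n$ independent copies of $(y,w,x)$, with $w$ scalar and $x\in\mathbb R^k$. Here $y=1$ if $w+x'\beta+u>0$, $y=-1$ otherwise, and $\operatorname{med}(u\mid w,x)=0$. Let $z=w+x'\beta$ have conditional density $p(z\mid x)$, and put

$$
q(z,x)=E[y\mid z,x]\,p(z\mid x).
$$

The median restriction gives $zq(z,x)\ge0$. The SMS estimator $b(h)$ is any measurable maximizer over a compact set $B$ of

$$
S_n(b,h)=\frac1n\sum_{i=1}^n y_iK\Big(\frac{w_i+x_i'b}{h}\Big),\qquad K(t)=\int_{-\infty}^t\psi(v)\,dv .
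$$

For $h=0$ we read $K(t/h)$ as $1\{t>0\}$, which gives Manski's estimator.

Fix a compact interval $\mathcal A\subset(0,\infty)$, an integer $d\ge1$, and constants $\delta\in(0,d]$, $t_0\in(0,1/2]$ and $\Lambda$.

**Assumption 1.** $B$ contains the ball of radius $t_0$ around $\beta$. Also $\|x\|\le\Lambda$, $E\,xx'\succeq\Lambda^{-1}I$ and $p(z\mid x)\le\Lambda$.

**Assumption 2.** For some $\alpha\in\mathcal A$, all $x$ and $0<t\le t_0$,

$$
\Big|\,q(\pm t,x)\mp t^\alpha\sum_{0\le l<\delta}c_l^\pm(x)\,t^l\Big|\le\Lambda t^{\alpha+\delta},
$$

where $l$ runs over integers, $|c_l^\pm(x)|\le\Lambda$ and $c_0^\pm(x)\ge\Lambda^{-1}$.

**Assumption 3.** $\psi$ is a probability density that vanishes outside $[-1,1]$. It is $d$ times continuously differentiable on $\mathbb R$, and $\psi'$ is Lipschitz.

The next condition is used only in Theorem 1(b) and for limit distributions.

**Assumption 4.** $p(z\mid x)\ge\Lambda^{-1}$ for $|z|\le t_0$, and the one-sided limits $p_\pm(x)$ at $z=0$ exist.

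Write $\mathcal P(\alpha,\delta)$ for the distributions satisfying Assumptions 1 and 2. No relation between $c_l^+$ and $c_l^-$ is imposed. If $q$ has $s\ge2$ bounded derivatives in $z$ and a slope at zero that is bounded away from zero, then $\alpha=1$ and $\delta=s-1$. A jump of the error density at its median gives $\alpha=1$ with $c_0^+\ne c_0^-$. An error density that vanishes or explodes like a power there gives $\alpha>1$ or $\alpha<1$.

Define

$$
r_n=n^{-1/(2\alpha+1)},\qquad \nu(h)=(nh^{2\alpha+1})^{-1/2}=(r_n/h)^{\alpha+1/2},\qquad \gamma=\min(\delta,1).
$$

Positive constants $c,C$ depend only on $k$, $B$, $\psi$ and the quantities fixed above. Order symbols are uniform over $\alpha\in\mathcal A$ and $P\in\mathcal P(\alpha,\delta)$. The exceptions are Theorems 1, 2 and 3(c), where $P$ is fixed.

Let $P_n$ be the empirical measure. We use the following case of van der Vaart and Wellner (1996, Theorem 2.14.1). Let $\mathcal F$ have envelope $F$. Suppose that it is a VC-subgraph class of bounded index, or that it is Lipschitz with constant $CF$ in a parameter from a fixed bounded Euclidean set. Then

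$$
E\sup_{f\in\mathcal F}|(P_n-P)f|^2\le C\,PF^2/n. \tag{1}
$$

### 2.2 Expansion in powers of the bandwidth

We first locate the maximizers for all bandwidths simultaneously.

**Lemma 1** *Let Assumptions 1, 2 hold. Let $\psi$ be bounded, vanish outside $[-1,1]$ and integrate to one. There is a constant $R\ge1$ such that for every $\rho>0$, with probability at least $1-C\nu(\rho)$,*

$$
\|b(h)-\beta\|<R\max(h,\rho)\quad\text{for all }h\ge0 .
$$

Proof. Put $f_{\Delta,s}=y(1\{z+x'\Delta>s\}-1\{z>0\})$. Then

$$
S_n(\beta+\Delta,h)-S_n(\beta,h)=\int P_n(f_{\Delta,hv}-f_{0,hv})\,\psi(v)\,dv. \tag{2}
$$

Since $zq\ge0$, we have $Pf_{\Delta,s}=-E\,\ell(x'\Delta-s,x)$, where $\ell(t,x)=|\int_0^{-t}q(z,x)dz|$. The assumptions give $|q|\le C|z|^\alpha$ everywhere and $|q|\ge c|z|^\alpha$ near zero. Thus

$$
|\ell(t-s,x)-\ell(t,x)|\le C|s|(|t|+|s|)^\alpha, \tag{3}
$$

and $\ell(t,x)\ge c|t|^{\alpha+1}$ for $|t|\le\Lambda\operatorname{diam}B$. Moreover $E|x'\Delta|\ge E(x'\Delta)^2/(\Lambda\|\Delta\|)\ge c\|\Delta\|$. For $\beta+\Delta\in B$ and $\|\Delta\|\ge h$, the mean of (2) is therefore at most $-c\|\Delta\|^{\alpha+1}+Ch\|\Delta\|^\alpha$. So for large $R$ and some $c_1>0$,

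$$
E[S_n(\beta+\Delta,h)-S_n(\beta,h)]\le-c_1\|\Delta\|^{\alpha+1}\quad\text{when }\|\Delta\|\ge Rh. \tag{4}
$$

Let $U(t)$ be the supremum of $|(P_n-P)f_{\Delta,s}|$ over $\|\Delta\|,|s|\le t$. This VC-subgraph class has envelope $1\{|z|\le(\Lambda+1)t\}$, so $EU(t)\le C(t/n)^{1/2}$ by (1). By Markov's inequality, outside an event of probability $C\sum_{i\ge1}\nu(2^i\rho)\le C\nu(\rho)$,

$$
2\|\psi\|_1U(t)<c_1(t/2)^{\alpha+1}\quad\text{for all }t=2^i\rho,\ i\ge1.
$$

If $\|\Delta\|\ge R\max(h,\rho)$, choose such a $t$ with $t/2\le\|\Delta\|\le t$. Then (2) is negative by (4). ■

Now write $b=\beta+h\theta$, with $\theta\in\Theta=\{\|\theta\|\le R+1\}$. The rescaled score and Hessian are

$$
\Psi_{n,h}(\theta)=h^{-\alpha}\nabla S_n(\beta+h\theta,h)=h^{-\alpha-1}P_n[yx\,\psi(z/h+x'\theta)],
$$

$$
H_{n,h}(\theta)=-\partial\Psi_{n,h}/\partial\theta'=-h^{1-\alpha}\nabla^2S_n(\beta+h\theta,h).
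$$

Denote their means by $\Psi_h$ and $H_h$. For $t>0$ let $q_l(\pm t,x)=\pm c_l^\pm(x)t^{\alpha+l}$, and put

$$
\Psi^{(l)}(\theta)=E\,x\int q_l(t,x)\,\psi(t+x'\theta)\,dt,\qquad H^{(0)}=-\partial\Psi^{(0)}/\partial\theta'.
$$

**Lemma 2** *Under Assumptions 1–3, $H^{(0)}\succeq cI$ on $\Theta$, and $\Psi^{(0)}$ has a unique zero $\theta_0$ there, with $\|\theta_0\|<R$. There is a polynomial $\bar\theta(h)=\sum_{0\le l<\delta}\theta_lh^l$ with bounded coefficients such that, as $h\to0$,*

$$
\Psi_h(\bar\theta(h))=O(h^\delta),\qquad \sup_\Theta\|H_h-H^{(0)}\|=O(h^\gamma).
$$

Proof. Substituting $z=ht$ gives $\Psi_h(\theta)=E\,x\int h^{-\alpha}q(ht,x)\psi(t+x'\theta)dt$, where $t$ ranges over a bounded set. By Assumption 2, uniformly on $\Theta$,

$$
\Psi_h(\theta)=\Phi(\theta,h)+O(h^\delta),\qquad \Phi(\theta,h)=\sum_{0\le l<\delta}h^l\,\Psi^{(l)}(\theta). \tag{5}
$$

The same holds for the derivative in $\theta$, which proves the claim about $H_h$.

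Integration by parts gives

$$
H^{(0)}(\theta)=E\,xx'\int\alpha\,c_0^{\operatorname{sign}t}(x)\,|t|^{\alpha-1}\psi(t+x'\theta)\,dt\succeq cI,
$$

because $\psi$ is a bounded density with bounded support. Hence

$$
Q(\theta)=E\int q_0(t,x)[K(t+x'\theta)-K(t)]\,dt,
$$

whose gradient is $\Psi^{(0)}$, is strongly concave on $\Theta$. It is the limit of $h^{-\alpha-1}E[S_n(\beta+h\theta,h)-S_n(\beta,h)]$, so by (4) it is negative on $\|\theta\|=R$. As $Q(0)=0$, it has a unique maximizer $\theta_0$, which lies inside that sphere.

The function $\Phi$ has continuous bounded derivatives up to order $d$, because derivatives in $\theta$ fall on $\psi$. For small $h$, $\Phi(\cdot,h)$ is the gradient of a uniformly strongly concave function, and $\Phi(\theta_0,h)=O(h)$. It thus has a unique zero, which is within $O(h)$ of $\theta_0$. By the implicit function theorem this zero has $d$ bounded derivatives in $h$. Let $\bar\theta$ be its Taylor polynomial of degree $\lceil\delta\rceil-1$. Then $\Phi(\bar\theta(h),h)=O(h^{\lceil\delta\rceil})$, and (5) completes the proof. ■

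Put $H=H^{(0)}(\theta_0)$ and

$$
V(h)=\sup_\Theta\big(\|\Psi_{n,h}-\Psi_h\|+\|H_{n,h}-H_h\|\big),
$$

$$
\xi(h)=h^{-\alpha}H^{-1}(P_n-P)[yx\,\psi(z/h+x'\bar\theta(h))].
$$

For bandwidths $h'\in[h/2,2h]$, the functions involved in $V(h')$ are Lipschitz in $(h/h',\theta)$ and vanish unless $|z|\le Ch$. So (1) gives

$$
E\sup_{h/2\le h'\le2h}V(h')^2\le C\nu(h)^2. \tag{6}
$$

**Lemma 3** *Under Assumptions 1–3 there are constants $h_0,v_0>0$ with the following property. Whenever $0<h\le h_0$, $V=V(h)\le v_0$ and $\hat\theta=(b(h)-\beta)/h$ satisfies $\|\hat\theta\|<R$,*

$$
b(h)-\beta=h\bar\theta(h)+\xi(h)+O\big(h^{1+\delta}+hV^2+h^{1+\gamma}V\big). \tag{7}
$$

*Moreover $\hat\theta-\theta_0$ and $H_{n,h}(\hat\theta)-H$ are $O(V+h^\gamma)$. The implied constants are non-random.*

Proof. The maximizer is interior, so $\Psi_{n,h}(\hat\theta)=0$. Write $\bar\theta=\bar\theta(h)$, and let $\bar H$ be the average of $H_{n,h}$ along the segment from $\bar\theta$ to $\hat\theta$. By Lemma 2,

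$$
\bar H(\hat\theta-\bar\theta)=\Psi_{n,h}(\bar\theta)=(\Psi_{n,h}-\Psi_h)(\bar\theta)+O(h^\delta).
$$

For small $h_0,v_0$ we have $\bar H\succeq cI$, so $\hat\theta-\bar\theta=O(V+h^\delta)$. Since $\bar\theta-\theta_0=O(h)$ and $H^{(0)}$ is Lipschitz, both $\bar H$ and $H_{n,h}(\hat\theta)$ equal $H+O(V+h^\gamma)$. Replace $\bar H$ by $H$ in the display and multiply by $hH^{-1}$ to get (7). ■

The term $h\bar\theta(h)$ in (7) contains only the powers $h,\dots,h^d$, although its coefficients depend on $\alpha$. The next theorem shows that a change of kernel generically cannot dispose of it. Let

$$
m=E\,x\int q_0(t,x)\,\psi(t)\,dt .
$$

**Theorem 1** *Let Assumptions 1, 2 hold, and let $h\to0$ be non-random.*

*(a) Under Assumption 3, if $h/r_n\to\infty$ then $(b(h)-\beta)/h\to_p\theta_0$. The limit is non-zero exactly when $m\ne0$.*

*(b) Let Assumption 4 hold. Let $\psi$ be any Lipschitz function, possibly signed and of any order, that vanishes outside $[-1,1]$ and integrates to one. If $m\ne0$, then $b(h)-\beta$ is not $o_p(\max(h,r_n))$. The choice $h=0$ is allowed.*

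*(c) Let $\psi$ be as in (b), let $c_0^\pm$ be constants and let $Ex\ne0$. Apart from finitely many $\alpha\in\mathcal A$, determined by $\psi$, we have $m\ne0$ for all but at most one value of $c_0^+/c_0^-$.*

Proof. (a) Apply Lemma 1 with $\rho=h$, then (6) and Lemma 3. Note that $m=\Psi^{(0)}(0)$.

(b) Suppose the contrary. Along a subsequence, either $h/r_n\to\infty$ or $h=O(r_n)$.

In the first case $\hat\theta\to_p0$, and $\Psi_{n,h}(\hat\theta)=0$ with probability tending to one. Expansion (5) and the part of (6) that concerns $\Psi_{n,h}$ need only that $\psi$ is Lipschitz. They give $\Psi^{(0)}(0)=0$, a contradiction.

In the second case put

$$
G_n(\theta)=r_n^{-\alpha-1}[S_n(\beta+r_n\theta,h)-S_n(\beta,h)].
$$

Use (2) and, for each $v$, apply (1) with envelope $1\{|z-hv|\le\Lambda\tau r_n\}$. Bounding the mean by (3), we get $E\sup_{\|\theta\|\le\tau}|G_n(\theta)|=O(\tau^{1/2})$ for $\tau\le1$. The maximizer of $G_n$ tends to zero in probability, so $\max G_n\to_p0$.

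Now fix a unit vector $\theta$. Then $G_n(\theta)$ has bounded mean and is a sum of independent terms of size $O(r_n^\alpha)$. The function

$$
z\mapsto K\big((z+r_nx'\theta)/h\big)-K(z/h)
$$

has integral $r_nx'\theta$ and is supported in $|z|=O(r_n)$. By the Cauchy–Schwarz inequality and Assumption 4, its second moment is bounded below by a multiple of $r_n$. The squared mean of its product with $y$ is $O(r_n^{2\alpha+2})$. Hence the variance of $G_n(\theta)$ is bounded away from zero. By Lindeberg's theorem so is $P(G_n(\theta)>1)$, a contradiction.

(c) Here $m=(c_0^+\mu_+-c_0^-\mu_-)Ex$, with $\mu_\pm(\alpha)=\int_0^1v^\alpha\psi(\pm v)dv$. The sum $\mu_++\mu_-$ is analytic for $\alpha>-1$ and equals one at $\alpha=0$, so it has finitely many zeros in $\mathcal A$. At any other $\alpha$, at most one ratio gives $m=0$. ■

Remarks. Under (a) with $m\ne0$, no bandwidth of larger order than $r_n$ undersmooths. All such estimators fall in the pure bias case A1(1) of Kotlyarova and Zinde-Walsh (2006). A fixed linear combination of *criteria* at proportional bandwidths, with weights summing to one, is again an SMS criterion, so (b) applies to it. Part (b) does not cover random bandwidths or kernels fitted to an estimate of $\alpha$.

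Examples.

(a) Let $x\equiv1$ and let $v$ have density $\psi$. Then $\theta_0$ solves $c_0^+E(v-\theta)_+^\alpha=c_0^-E(\theta-v)_+^\alpha$. For $\alpha=1$ it is an expectile of the kernel.

(b) For the fourth-order kernel $\frac{105}{64}(1-v^2)^2(1-3v^2)$,

$$
\mu_\pm(\alpha)=\frac{105\,(2-\alpha)}{4(\alpha+1)(\alpha+3)(\alpha+5)(\alpha+7)}.
$$

In the setting of Theorem 1(c), $m\ne0$ whenever $c_0^+\ne c_0^-$ and $\alpha\ne2$.

## 3 A fixed-weight combination and its asymptotic distribution

Define

$$
b_c(h)=\sum_{j=1}^{d+1}a_j\,b(jh),\qquad a_j=(-1)^{j-1}\binom{d+1}{j}.
$$

Differences of order $d+1$ annihilate polynomials of degree $d$. Hence $\sum_ja_j=1$ and $\sum_ja_jj^l=0$ for $l=1,\dots,d$, and the term $h\bar\theta(h)$ cancels exactly. Write $\xi_c(h)=\sum_ja_j\xi(jh)$ and $V_c(h)=\max_jV(jh)$. When Lemma 3 applies at each $jh$,

$$
b_c(h)-\beta=\xi_c(h)+O\big(h^{1+\delta}+hV_c(h)^2+h^{1+\gamma}V_c(h)\big). \tag{8}
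$$

The variance is estimated by the sandwich formula $\hat\Gamma(h)=n^{-2}\sum_i\iota_i\iota_i'$, where

$$
\iota_i=\sum_{j=1}^{d+1}a_j\big[-\nabla^2S_n(b(jh),jh)\big]^{-1}\frac{y_ix_i}{jh}\,\psi\Big(\frac{w_i+x_i'b(jh)}{jh}\Big).
$$

Neither $b_c$ nor $\hat\Gamma$ involves $\alpha$. To describe the limit, put

$$
\varphi(t,x)=\sum_{j=1}^{d+1}a_jj^{-\alpha}\psi(t/j+x'\theta_0),\qquad \Omega=E\,xx'\int\varphi(t,x)^2p_{\operatorname{sign}t}(x)\,dt .
$$

**Theorem 2** *Let Assumptions 1–4 hold. Let $h\to0$ be non-random with $nh^{2\alpha+1}\to\infty$, and let $\hat h/h\to_p1$. Then $\Omega$ is positive definite and*

$$
b_c(\hat h)-\beta=(nh^{2\alpha-1})^{-1/2}\zeta_n+O_p(h^{1+\delta}),\qquad \zeta_n\to_dN(0,H^{-1}\Omega H^{-1}).
$$

*If also $nh^{2\alpha+2\delta+1}\to0$, then $\hat\Gamma(\hat h)^{-1/2}(b_c(\hat h)-\beta)\to_dN(0,I)$.*

Proof. By Lemma 1 and (6), expansion (8) holds at $\hat h$ with probability tending to one. Its last two terms are $o_p(h\nu(h))$, and $h\nu(h)=(nh^{2\alpha-1})^{-1/2}$.

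For $|\lambda-1|\le\tau\le1/2$, the difference $h^\alpha(\xi_c(\lambda h)-\xi_c(h))$ is an empirical process with envelope $C\tau1\{|z|\le Ch\}$. The class is Lipschitz in $(\lambda-1)/\tau$. By (1), the supremum of $\|\xi_c(\lambda h)-\xi_c(h)\|$ over these $\lambda$ has mean at most $C\tau h\nu(h)$. Thus $\xi_c(\hat h)=\xi_c(h)+o_p(h\nu(h))$.

Next,

$$
(nh^{2\alpha-1})^{1/2}\xi_c(h)=H^{-1}(n/h)^{1/2}(P_n-P)[yx\,\varphi_h(z/h,x)],
$$

where $\varphi_h$ is $\varphi$ with $\bar\theta(jh)$ in place of $\theta_0$. The functions $\varphi_h$ converge uniformly to $\varphi$ and vanish for $|t|>C$. By dominated convergence, $h^{-1}$ times the covariance of $yx\varphi_h(z/h,x)$ tends to $\Omega$. The summands are bounded and $nh\to\infty$, so Lindeberg's theorem gives the limit.

To see that $\Omega$ is positive definite, fix $x$. Let $T>0$ be the largest value of $|t|$ on the support of $\psi(\cdot+x'\theta_0)$. In the region $|t|>dT$ only the term $j=d+1$ of $\varphi$ survives, and it is not identically zero there. So $\int\varphi^2p_{\operatorname{sign}t}\,dt>0$ for every $x$, and $E\,xx'\succ0$ gives the claim.

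Finally, the last statement of Lemma 3 gives, uniformly in $i$,

$$
h^\alpha\iota_i=H^{-1}y_ix_i\,\varphi(z_i/h,x_i)+o_p(1)\,1\{|z_i|\le Ch\}
$$

at bandwidth $\hat h$. As $h^{-1}P_n1\{|z|\le Ch\}=O_p(1)$, Chebyshev's inequality yields $nh^{2\alpha-1}\hat\Gamma(\hat h)\to_pH^{-1}\Omega H^{-1}$. The extra condition on $h$ means $h^{1+\delta}=o(h\nu(h))$, which proves the last claim. ■

Example. Take $d=\delta=2$ and $h=n^{-1/5}$. The estimator

$$
3b(h)-3b(2h)+b(3h)
$$

has non-random weights and bandwidths. It is asymptotically normal and correctly centred for every $\alpha\in(0,2)$, with rate $n^{-(3-\alpha)/5}$. This is faster than $r_n$ throughout $1/2<\alpha<2$.

## 4 Bandwidth choice and the best rate

Define

$$
h_n=n^{-1/(2\alpha+2\delta+1)},\qquad \varepsilon_n=\Big(n\int_{r_n}^{h_n}t^{2\alpha-2}dt\Big)^{-1/2}.
$$

For fixed $\alpha$, the order of $\varepsilon_n$ is the rate displayed in the Introduction. The integral is dominated by its upper end if $\alpha>1/2$ and by its lower end if $\alpha<1/2$. At $\alpha=1/2$ all scales contribute equally. This suggests averaging $b_c(h)$ over bandwidths, with weights proportional to the precisions $h^{2\alpha-1}$.

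The exponent can be read from the curvature of the criterion. Put $g=\exp(-\sqrt{\log n})$ and

$$
T(h)=-\operatorname{tr}\nabla^2S_n(b(h),h),\qquad \hat\alpha=1+\log_2\frac{T(2g)}{T(g)},\qquad \hat r=n^{-1/(2\hat\alpha+1)}.
$$

Let $\mathcal G=\{2^{-i}:i\ge0\}$. For an upper bandwidth $\eta$, the combined estimator is

$$
\hat b(\eta)=\frac1{\hat W(\eta)}\sum_{h\in\mathcal G,\ \hat r\le h\le\eta}h^{2\hat\alpha-1}b_c(h),\qquad \hat W(\eta)=\sum_{h\in\mathcal G,\ \hat r\le h\le\eta}h^{2\hat\alpha-1}.
$$

When $\delta$ is known we use $\hat\eta_\delta=n^{-1/(2\hat\alpha+2\delta+1)}$. When it is not, we follow Lepski (1990). Let $\tilde\eta$ be the largest $\eta\in\mathcal G\cap[\hat r,g]$ such that

$$
\|\hat b(\eta)-\hat b(\eta')\|\le\log n\,\big(n\hat W(\eta')\big)^{-1/2}\quad\text{for all }\eta'\in\mathcal G\cap[\hat r,\eta].
$$

These quantities are well defined with probability tending to one, and may be set arbitrarily otherwise. None of them uses $\mathcal A$, $\Lambda$ or $t_0$.

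**Theorem 3** *Let Assumptions 1–3 hold. Uniformly over $\alpha\in\mathcal A$ and $P\in\mathcal P(\alpha,\delta)$:*

*(a) $\hat b(\hat\eta_\delta)-\beta=O_p(\varepsilon_n)$.*

*(b) $\hat b(\tilde\eta)-\beta=O_p(\varepsilon_n\log n)$.*

*In addition, for a fixed $P$ that also satisfies Assumption 4:*

*(c) If $0<\delta'<\delta$ and $\hat h=\hat\eta_{\delta'}$, then $\hat\Gamma(\hat h)^{-1/2}(b_c(\hat h)-\beta)\to_dN(0,I)$.*

Proof. By Lemmas 1 and 3 and (6),

$$
T(h)=h^{\alpha-1}\big(\operatorname{tr}H+O_p(g^\gamma)\big)\quad\text{for }h=g,2g.
$$

Hence $\hat\alpha-\alpha=O_p(g^\gamma)$, and we may work on the event $|\hat\alpha-\alpha|\le(\log n)^{-2}$. There $\hat r/r_n\to1$, $\hat\eta_\delta/h_n\to1$, and

$$
h^{2\hat\alpha-1}=h^{2\alpha-1}\big(1+O(1/\log n)\big)\quad\text{for }r_n/2\le h\le1. \tag{9}
$$

Likewise $\hat\eta_{\delta'}$ is asymptotically equivalent to $n^{-1/(2\alpha+2\delta'+1)}$, so (c) follows from Theorem 2.

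In the rest of the proof, $h$ and $\eta$ range over $\mathcal G$, with $\hat r\le\eta\le2h_n$. Put

$$
W(\eta)=\sum_{r_n/2\le h\le\eta}h^{2\alpha-1},\qquad s(\eta)=\big(W(\eta)/n\big)^{1/2}.
$$

By (9), $\hat W(\eta)\asymp W(\eta)$. Since $W(\eta)\ge cr_n^{2\alpha-1}$ and $1/n=r_n^{2\alpha+1}$, we also have $s(\eta)\ge cr_n^{2\alpha}$. We compare $s(\eta)$ with

$$
N(\eta)=\hat W(\eta)\big(\hat b(\eta)-\beta\big)=\sum_{\hat r\le h\le\eta}h^{2\hat\alpha-1}\big(b_c(h)-\beta\big).
$$

Fix $M\ge4$. Apply Lemma 1 with $\rho=Mr_n$, and apply (6) with Markov's inequality at each grid point. Outside an event of probability at most $CM^{-1/2}$, expansion (8) then holds for all $h\in[Mr_n,2h_n]$, and $\|b_c(h)-\beta\|\le CMr_n$ for all smaller $h$.

For fixed $M$ there are boundedly many terms with $h<Mr_n$, and they contribute $O(r_n^{2\alpha})$ to $N(\eta)$. For the other terms we insert (8) and (9) and use $h^{\alpha-1/2}\le W(\eta)^{1/2}$. Below, a starred sum runs over the whole range $Mr_n\le h\le2h_n$, so it does not depend on $\eta$.

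(i) The remaining bias contributes at most
$$C\eta^{2\alpha+\delta}=C\eta^{\alpha-1/2}\eta^{\alpha+\delta+1/2}\le Cs(\eta).$$

(ii) The quadratic term contributes at most $C\sum^*h^{2\alpha}V_c(h)^2$. By (6) its mean is at most $C\sum^*(nh)^{-1}\le Cr_n^{2\alpha}$.

(iii) The cross term contributes at most $CW(\eta)^{1/2}\sum^*h^{\alpha+1/2+\gamma}V_c(h)$. The sum has mean at most $Cn^{-1/2}\sum^*h^\gamma\le Cn^{-1/2}$.

(iv) Replacing $\hat\alpha$ by $\alpha$ in the weights on $\xi_c(h)$ costs at most
$$CW(\eta)^{1/2}(\log n)^{-1}\textstyle\sum^*h^{\alpha-1/2}\|\xi_c(h)\|.$$
This sum has $O(\log n)$ terms, each with mean $O(n^{-1/2})$.

What remains is $L(\eta)=\sum_{Mr_n\le h\le\eta}h^{2\alpha-1}\xi_c(h)$. The summands defining $\xi_c(h)$ vanish for $|z|>Ch$, so

$$
|E\,\xi_c(h)'\xi_c(h')|\le Cn^{-1}(hh')^{-\alpha}\min(h,h').
$$

Because the grid is geometric,

$$
E\|L(\eta)\|^2\le\frac Cn\sum_{h,h'}(hh')^{\alpha-1/2}\Big(\frac{\min(h,h')}{\max(h,h')}\Big)^{1/2}\le Cs(\eta)^2 .
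$$

Collecting the terms,

$$
\|\hat b(\eta)-\beta\|\le\big(nW(\eta)\big)^{-1/2}\Big(O_p(1)+C\,\frac{\|L(\eta)\|}{s(\eta)}\Big), \tag{10}
$$

where the $O_p(1)$ term does not depend on $\eta$. The exceptional probability is as small as we wish for large $M$.

The largest grid point not exceeding $\hat\eta_\delta$ is one of at most four points in $[h_n/4,2h_n]$. At each of them $(nW(\eta))^{-1/2}\asymp\varepsilon_n$. This proves (a).

For (b), the maximum of $\|L(\eta)\|/s(\eta)$ over the $O(\log n)$ grid points is $O_p(\sqrt{\log n})$. Let $\eta^*$ be the largest grid point not exceeding $h_n$. By (10) and the monotonicity of $W$, it satisfies the condition defining $\tilde\eta$ with probability tending to one. On that event $\tilde\eta\ge\eta^*$, so $\|\hat b(\tilde\eta)-\hat b(\eta^*)\|\le C\varepsilon_n\log n$. Applying (10) at $\eta^*$ completes the proof. ■

The rate in (a) cannot be improved, even when $\alpha$ is known.

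**Theorem 4** *Suppose that $B$ contains the ball of radius $2t_0$ around the origin and that $\Lambda$ is sufficiently large. Then for all large $n$ and all $\alpha\in\mathcal A$,*

$$
\inf_{\tilde b}\ \sup_{P\in\mathcal P(\alpha,\delta)}P\big(\|\tilde b-\beta\|\ge c\,\varepsilon_n\big)\ge c,
$$

*where the infimum is over all estimators.*

Proof. Restricting the integral in $\varepsilon_n$ to $[r_n,2r_n]$ and to $[h_n/2,h_n]$ shows that $\varepsilon_n\le Cr_n$ and $\varepsilon_n\le Ch_n^{1+\delta}$. Put $\varepsilon=\kappa\varepsilon_n$, with the constant $\kappa\le1$ chosen so that $\varepsilon\le r_n/2$.

Let $w$ be uniform on $[-2,2]$, and let the coordinates of $x$ be independent random signs, independent of $w$. Define

$$
\pi(t)=\tfrac12\operatorname{sign}(t)\min(|t|,1)^\alpha .
$$

Under $P_0$ take $\beta=0$ and $E[y\mid w,x]=\pi(w)$. Under $P_1$ take $\beta=(\varepsilon,0,\dots,0)'$ and

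$$
E[y\mid w,x]=\begin{cases}\pi(w+\varepsilon x_1),&|w|\le h_n,\\ \pi(w),&|w|>h_n.\end{cases}
$$

In both models the regression function has the sign of $z$. Each is therefore generated by a logistic error with median zero and a scale depending on $(w,x)$.

For $|z|\le t_0$ we have $q=\pi(z)/4$ under $P_0$, and also under $P_1$ when $|w|\le h_n$. When $|w|>h_n$ we have $|z|\ge h_n/2$, and under $P_1$

$$
|q-\pi(z)/4|\le C\varepsilon|z|^{\alpha-1}\le C|z|^{\alpha+\delta}.
$$

These constants do not depend on $\Lambda$. So for large $\Lambda$ both models lie in $\mathcal P(\alpha,\delta)$, with $c_0^\pm=1/8$ and all other coefficients zero.

Since $|\pi|\le1/2$, the Kullback–Leibler divergence between the two samples is at most

$$
Cn\,E\int_{|w|\le h_n}\big(\pi(w+\varepsilon x_1)-\pi(w)\big)^2dw\le Cn\Big(r_n^{2\alpha+1}+\varepsilon^2\int_{r_n}^{h_n}t^{2\alpha-2}dt\Big)\le C.
$$

Here we used $|\pi|\le Cr_n^\alpha$ for $|w|\le r_n$, and the mean value theorem elsewhere. If the divergence is $D$, every test between the two samples errs with probability at least $e^{-D}/4$ under one of them (Tsybakov, 2009, Theorem 2.2). The two parameters are $\kappa\varepsilon_n$ apart, and the result follows. ■

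The table gives the exponent $e$ in the rate $n^{-e}$ for $\delta=2$. Its entries come from the theorems; we report no simulations.

| $\alpha$ | Best individual estimator when $m\ne0$ (Lemma 1, Theorem 1) | $3b(h)-3b(2h)+b(3h)$, $h=n^{-1/5}$ | $\hat b(\hat\eta_\delta)$ (minimax) |
|---|---|---|---|
| 1/4 | 2/3 | 11/20 | 2/3 |
| 1/2 | 1/2 | 1/2 | 1/2, with a gain of $\sqrt{\log n}$ |
| 1 | 1/3 | 2/5 | 3/7 |
| 3/2 | 1/4 | 3/10 | 3/8 |
| 3 | 1/7 | not covered | 3/11 |

At $\alpha=1$ and $\delta=s-1$ the minimax rate is $n^{-s/(2s+1)}$. This is Horowitz's rate for smooth models, now obtained although $q$ need not be differentiable at the boundary. For any $\alpha>1/2$ the exponent tends to $1/2$ as $\delta$ grows. The cancellation rests on one exponent governing both sides of the boundary and all values of $x$, and we have not treated models in which the exponent varies.
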